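# A Short Proof of the Almost-Coupling Estimates for a Caricature of a Spin Glass

Claude

*Autonomous unpublished manuscript*

Two Gibbs Samplers for $N$ Ising spins are run at inverse temperature $\beta>0$, with common noise and independent equilibrium starting points. The energies of the configurations are independent, and equal $-\log N$ with probability $N^{-\gamma}$ and $0$ otherwise. For $0<\gamma<1$ we give a short proof of the estimates of Frigessi and den Hollander for the time at which the two samplers come close. There is an explicit distance $L$, asymptotic to $N^{1-\gamma+\beta}$ if $\beta<\gamma$ and to $N/3$ if $\beta>\gamma$, such that for fixed $0<\delta<1$ the time to reach distance $\delta L$ is $\exp[\Theta(N^{1-\gamma})]$ with probability tending to one. If $\beta<\gamma$ and $\delta>1$, this time is asymptotic in probability to $(\gamma-\beta)N\log N$, which corrects the order $N$ originally stated. The proof treats the random medium and its mean-field version together, and needs none of the earlier conditions on $2\gamma-\beta$.

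KEY WORDS: Gibbs Sampler; coupling; random medium; Lyapunov function; damage spreading.

## INTRODUCTION

Two copies of a Glauber dynamics that share their updating noise may merge quickly, or they may stay apart for a very long time. Simulations of spin glasses show an abrupt passage from one behavior to the other as the temperature is lowered.[3] This limits the use of coupling in convergence bounds and in exact sampling.[1,7]

Cassandro *et al.*[2] studied the phenomenon rigorously in a model where a random fraction $N^{-\gamma}$ of the $2^N$ configurations are traps of depth $\log N$. At inverse temperature $\beta$ the model has three regimes:

I: $\gamma>1$. A typical configuration has no trap among its neighbors.

II: $\gamma<1$, $\beta<\gamma$. Traps are met often, but they carry little of the Gibbs measure.

III: $\gamma<1$, $\beta>\gamma$. Traps carry almost all of the Gibbs measure.

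Regime I is treated in ref. 2 and will not concern us. The main results of Frigessi and den Hollander[5] (their Theorems 2–5) describe regimes II and III, where the copies need a stretched-exponential time to get closer than a certain distance. Their proof tabulates the transition kernel of a mean-field model and bounds it from both sides by auxiliary chains. The chains are constructed from coupling diagrams, with separate cases on either side of $\beta=\gamma/2$, $\beta=\gamma$, and $\beta=2\gamma$. The estimates are then transferred to the random medium, with some loss in regime II. We know of no other proof.

The present paper obtains the following:

A. *A short proof of the stretched-exponential upper and lower bounds*, for all $0<\gamma<1$ and $\beta>0$, in the random medium and in the mean-field model. This removes the loss in regime II, as the authors of ref. 5 expected to be possible.

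B. *A correction in regime II.* Theorems 2(i) and 4(i) of ref. 5 state that certain distances $o(N)$ are reached in a time of order $N$. This is false, since in such a time a positive fraction of the spins is never updated. We determine the true asymptotics, which has an extra factor $\log N$, and show that the order $N$ is correct once idle steps are left out.

The simplification comes from adding to the distance a term that records whether the copies are trapped. The drift of the sum can be estimated from a single step, so neither transition tables nor auxiliary chains are needed.

Two ideas are taken from ref. 5. One is to obtain the upper bound from a long run that meets no trap. The other is that the medium looks fresh because the dynamics drifts away from the sites it has seen. Correcting a Lyapunov function by a function of an internal state is a classical device.[4] The exponential drift argument in Section 3.2 is that of Hajek,[6] the iteration in Lemma 2 goes back to Khas'minskii,[8] and Lemma 4 is the usual coupon collector bound.[9] All of these arguments are given in full. Beyond elementary probability we quote only the Chernoff bound for a binomial variable $X$:

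$$P(|X-EX|\ge aEX)\le 2e^{-a^2EX/3}\qquad(0<a\le 1)$$

Section 1 contains the definitions and the theorems. Section 2 compares one step in the random medium with one mean-field step. The lower bounds are proved in Section 3 and the upper bounds in Section 4.

## 1. MODEL AND THEOREMS

### 1.1. Random Energy

Fix $0<\gamma<1$ and $\beta>0$, and put

$$w=N^{-\gamma},\qquad v=\frac1{1+N^\beta},\qquad L=\frac{Nw}{v+3w}\tag{1.1}$$

Thus $Nw=N^{1-\gamma}$ and $L<N/3$. Moreover,

$$L\sim\begin{cases}Nw/v\sim N^{1-\gamma+\beta}&\text{if }\beta<\gamma\\ N/4&\text{if }\beta=\gamma\\ N/3&\text{if }\beta>\gamma\end{cases}\tag{1.2}$$

All limits are taken as $N\to\infty$, and all inequalities are claimed for $N$ sufficiently large.

The sites of $\Sigma=\{-,+\}^N$ are colored independently, *black* with probability $w$ and *white* otherwise. The energy $H$ is $-\log N$ on black sites and $0$ on white sites, and $\pi_H$ is the probability measure proportional to $e^{-\beta H}$. We write $\sigma^i$ for $\sigma$ with spin $i$ flipped, and $\sigma^{i\pm}$ for $\sigma$ with spin $i$ set to $\pm$.

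### 1.2. Coupled Dynamics

Given $H$, the two *components* $\sigma(t)$ and $\xi(t)$ start from independent samples of $\pi_H$. Step $t$ leads from time $t$ to time $t+1$. It uses an index $i=i(t)\in\{1,\dots,N\}$ and a number $u(t)\in(0,1]$, drawn uniformly and independently, and shared by the components. A component at $\sigma$ goes to $\sigma^{i-}$ if

$$u(t)\le q(\sigma,i):=\frac{\pi_H(\sigma^{i-})}{\pi_H(\sigma^{i-})+\pi_H(\sigma^{i+})}\tag{1.3}$$

and to $\sigma^{i+}$ otherwise. Let $P$ be the joint law of the medium and the dynamics.

A component has the color of its site, and we call $\sigma^i$ its *target*. By (1.3), it moves to its target with probability

$$\tfrac12\ \ \text{(equal colors)},\qquad 1-v\ \ \text{(white to black)},\qquad v\ \ \text{(black to white)}\tag{1.4}$$

Let $I(t)$ be the set of indices at which the components differ, and let $d(t)=|I(t)|$. Let $c(t)$ be the pair of their colors and $n(t)$ the number of black components. Call a step *white* if both components and both targets are white. We shall use two consequences of (1.3):

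(a) If $i(t)\notin I(t)$, then the two sets of values of $u(t)$ that make the components move are nested.

(b) After a white step the components agree at $i(t)$.

### 1.3. Mean-Field Model

In the *mean-field model* the two targets receive new independent colors at every step, each black with probability $w$. The thresholds (1.3) are computed from these colors and those of the components, and a component that moves takes the color of its target. The initial positions and colors are as under $P$. We denote the law by $P^{mf}$. Under it, $(c(t),d(t))$ is the Markov chain defined by Eq. (2.13) of ref. 5.

From now on $\mathbb P$ stands for either $P$ or $P^{mf}$. A subscript $0$ means that the starting sites are instead uniform, independent of each other and of $H$. Since $\pi_H(\sigma)\le N^\beta2^{-N}$, we have

$$\mathbb P\le N^{2\beta}\,\mathbb P_0\tag{1.5}$$

In particular, the Chernoff bound gives $d(0)/N\to1/2$ in $\mathbb P$-probability.

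### 1.4. Theorems

For $m>0$ define $\tau(m)=\inf\{t\ge0: d(t)\le m\}$. Both theorems hold under $P$ and under $P^{mf}$.

**Theorem 1.** Let $0<\gamma<1$, $\beta>0$, and $0<\delta<1$. There are constants $0<K_1<K_2<\infty$ such that

$$\lim_{N\to\infty}\mathbb P\big(e^{K_1N^{1-\gamma}}<\tau(\delta L)<e^{K_2N^{1-\gamma}}\big)=1\tag{1.6}$$

**Theorem 2.** Let $0<\beta<\gamma<1$ and $\delta>1$, and let $m=m_N$ satisfy $m\ge\delta L$ and $m=o(N)$. Then, in $\mathbb P$-probability:

(i) $\tau(m)/[N\log(N/m)]\to1$.

(ii) The number $J$ of steps before time $\tau(m)$ that change $(c(t),d(t))$ satisfies $J/N\to1/2$.

### 1.5. Discussion

**Regime III.** By (1.2) and the monotonicity of $\tau$, the estimate (1.6) holds for $\tau(\delta N)$ whenever $0<\delta<1/3$. This is the content of Theorems 3 and 5 of ref. 5.

**Regime II.** In the same way, (1.6) holds for $\tau(\delta N^{1-\gamma+\beta})$ whenever $0<\delta<1$. Under $P^{mf}$ this is Theorem 2(ii) of ref. 5. Under $P$ it strengthens their Theorem 4(ii), which assumes $2\gamma-\beta<1$ and gives only a lower bound, with the smaller exponent $N^{1-2\gamma+\beta}$.

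Our Theorem 2 replaces their Theorems 2(i) and 4(i). It applies to $m=\delta N^{1-\gamma+\beta}$ with $\delta>1$, giving $\tau(m)\sim(\gamma-\beta)N\log N$. It also applies to $m=N^{\gamma+\varepsilon}$, $0<\varepsilon<1-\gamma$, when $2\gamma-\beta\ge1$, which is the case treated in the proof of their Theorem 4(i)(b). The discrepancy arises in Section 4.2 of ref. 5. There the linear bound is derived for a chain with the idle steps deleted, and the cost of restoring them is neglected. That cost is harmless on a stretched-exponential scale but not on the scale $N$. Part (ii) above is the linear estimate without idle steps.

**The scale $L$.** The following heuristic motivates Section 3. The drift of $d(t)$ is about $-d/N$ when $n=0$ and about $\frac12-d/N$ when $n=1$. The passage from $n=0$ to $n=1$ has rate about $2w$, and $n=1$ is left at rate about $v+w$. If we add a bonus $A$ to the distance whenever $n=1$, the two drifts become

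$$2wA-\frac dN\qquad\text{and}\qquad\frac12-(v+w)A-\frac dN$$

For $A=1/[2(v+3w)]$ both equal $(L-d)/N$.

## 2. RANDOM MEDIUM AND MEAN-FIELD MODEL

### 2.1. Comparison of One Step

In this section we work under $P_0$. A site is *exposed* at time $t$ if it is a starting site or was a target in one of the first $t$ steps. Let $\mathcal F_t$ be generated by the starting sites, the noise of these steps, and the colors of the exposed sites. Given $\mathcal F_t$, the remaining colors are still independent with their original law.

For $z\in\Sigma$ and $0<\varepsilon\le1/2$ define

$$\begin{aligned}R_t(z)&=\#\{\text{black neighbors of }z\text{ exposed at time }t\}\\&\quad+w\,\#\{\text{white neighbors of }z\text{ exposed at time }t\}\\ S&=\inf\{t\ge0: R_t(z)>\varepsilon Nw\text{ for some }z\in\Sigma\}\end{aligned}\tag{2.1}$$

**Lemma 1.** Given $\mathcal F_t$, on the event $\{t<S\}$:

(i) Each component moves with probability at least $w/4$.

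(ii) If $d(t)>0$, then step $t$ can be coupled to a mean-field step from the same positions and colors so that the outcomes differ with probability at most $2\varepsilon w$.

*Proof.* Draw $i(t)$, and resample the color of any target that is already exposed. This alters a black color with probability $1-w$ and a white color with probability $w$. For a component at $z$, the color of the target is therefore altered with probability at most $R_t(z)/N\le\varepsilon w$.

After resampling, a target is black with probability $w$. The true target is thus black with probability at least $w/2$, and (1.4) gives (i). If $d(t)>0$, then the two targets are distinct sites. After resampling, their colors are independent of each other and of the noise, which gives (ii). ∎

### 2.2. Duration of the Comparison

**Lemma 2.** For every $0<\varepsilon\le1/2$ there is a $K>0$ such that

$$P_0(S\le e^{KNw})\le e^{-KNw}\tag{2.2}$$

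*Proof.* Put $T=\lfloor e^{KNw}\rfloor$, with $K$ so small that $T\le2^{Nw/24}$. Fix $z\in\Sigma$.

1. Condition on $\mathcal F_t$ with $t<S$, and consider a component at Hamming distance $k$ from $z$. It moves with probability $p\ge w/4$, and it moves toward $z$ with probability $p'\le k/N$. The mean increment of $2^{-k}$ is therefore

$$2^{-k}\Big(p'-\frac{p-p'}2\Big)\le2^{-k}\Big(\frac{3k}{2N}-\frac w8\Big)\le-\frac w{16}\,2^{-k}+\frac3{2T}\tag{2.3}$$

For the last inequality, use $3k/(2N)\le w/16$ if $k\le Nw/24$, and $2^{-k}\le1/T$ otherwise. The component can expose a neighbor of $z$ only if $k\le2$, and a newly exposed neighbor adds at most $2w$ to $R_t(z)$ on average. Its mean contribution to the increment of $R_t(z)$ is thus at most $8w\,2^{-k}$.

2. Let $\Phi_t\in[0,2]$ be the sum of $2^{-k}$ over both components. By step 1, the increments of $R_t(z)+128\Phi_t$ before time $S$ have conditional mean at most $384/T$. Write $R(z)=R_{S\wedge T}(z)$. For every stopping time $\rho\le S\wedge T$, optional stopping gives

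$$E_0\big(R(z)-R_\rho(z)\mid\mathcal F_\rho\big)\le256+384=640\tag{2.4}$$

3. For $a\ge0$, take $\rho=\inf\{t:R_t(z)>a\}\wedge S\wedge T$. Then $\{R(z)>a\}\in\mathcal F_\rho$. Also $R_\rho(z)\le a+2$, because sites are exposed at most two at a time. Markov's inequality and (2.4) yield

$$P_0\big(R(z)>a+1282\big)\le\tfrac12P_0\big(R(z)>a\big)\tag{2.5}$$

4. At most $2(T+1)N$ sites have $R(z)>0$. Iterating (2.5) from $a=0$ and summing over $z$, we get

$$P_0(S\le T)\le2^{-\lfloor\varepsilon Nw/1282\rfloor}\sum_zP_0\big(R(z)>0\big)\le2(T+1)N\,2^{-\lfloor\varepsilon Nw/1282\rfloor}$$

This implies (2.2) if $K$ is small enough. ∎

In the mean-field model we put $S=\infty$ and let $\mathcal F_t$ be the history up to time $t$.

## 3. PROOF OF LOWER BOUNDS

### 3.1. Drift of the Corrected Distance

Fix $0<\kappa<1$, and define

$$\ell=\frac LN,\qquad A=\frac{\kappa}{2(v+3w)},\qquad Y(t)=d(t)+A\,1\{n(t)=1\}\tag{3.1}$$

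Then $A\to\infty$, and

$$2wA=\kappa\ell,\qquad(v+w)A=\kappa\big(\tfrac12-\ell\big)\tag{3.2}$$

**Lemma 3.** There are $\varepsilon,\theta>0$, depending only on $\kappa$, such that $V(t)=e^{-\theta Y(t)/A}$ satisfies

$$\mathbb E_0\big(V(t+1)\mid\mathcal F_t\big)\le V(t)\qquad\text{on }\{t<S,\ 0<d(t)\le\kappa^2L\}\tag{3.3}$$

*Proof.* All probabilities and expectations are conditional on $\mathcal F_t$. Put $\Delta=d(t)/N\le\kappa^2\ell<1/3$ and $y=Y(t+1)-Y(t)$, so that $|y|\le2A$. We compare the means of the positive and negative parts $y^\pm$. Steps 1–3 concern a mean-field step and use (1.4) and property (a) of Section 1.2.

1. Let $n(t)=0$. With probability $2w(1-w)(1-v)$, exactly one target is black and its component moves to it. In that case $y\ge A-1$. On the other hand, $y^-\le1\{i(t)\in I(t)\}$. By (3.2),

$$Ey^+\ge(\kappa-o(1))\,\ell,\qquad Ey^-\le\kappa^2\ell\tag{3.4}$$

2. Let $n(t)=1$. With probability $(1-\Delta)(1-w)^2(\frac12-v)$, the index lies outside $I(t)$, both targets are white, and only the white component moves. In that case $y=1$. The distance can decrease only if $i(t)\in I(t)$ and some component moves, which has probability $\Delta(\frac12+o(1))$. The bonus $A$ is lost with probability at most $v+w$. By (3.2),

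$$Ey^+\ge\frac{1-\Delta}2-o(1),\qquad Ey^-\le\frac\Delta2+\kappa\Big(\frac12-\ell\Big)+o(1)\tag{3.5}$$

Since $\Delta\le\kappa\ell$, the first bound exceeds the second by at least $(1-\kappa)/2-o(1)$.

3. Let $n(t)=2$. With probability $(1-\Delta)\,2w(1-w)(\frac12-v)$, the index lies outside $I(t)$, exactly one target is black, and only the component with that target moves. In that case $y=1$. If $y<0$, then $y=-1$, the index lies in $I(t)$, and exactly one component moves. Its target must be black, since otherwise $y=A-1>0$. This has probability at most $\Delta\cdot2w\cdot\frac12$. Hence

$$Ey^+\ge P(y=1)\ge\big(\tfrac23-o(1)\big)w,\qquad Ey^-=P(y=-1)\le\tfrac13w\tag{3.6}$$

4. Put $\eta=\kappa(1-\kappa)/4$, and let $s=\ell$, $1$, $w$ in the three cases, respectively. In each of (3.4)–(3.6), the second bound is at most $s$ and the first exceeds it by at least $(2\eta-o(1))s$.

Now pass to the random medium by Lemma 1(ii). The expectations in (3.4) and (3.5) change by at most $2\varepsilon w\cdot2A\le2\varepsilon\ell$. The probabilities in (3.6) change by at most $2\varepsilon w$. Every change is thus at most $2\varepsilon s$. With $\varepsilon=\eta/8$ we obtain $Ey^+-Ey^-\ge\eta s$ and $Ey^-\le2s$ in both models, and therefore

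$$Ey^+\ge(1+\eta/2)\,Ey^-\tag{3.7}$$

5. Since $|y|\le2A$, the mean value theorem gives

$$e^{-\theta y/A}-1\le\frac\theta A\big(e^{2\theta}y^--e^{-2\theta}y^+\big)$$

Choose $\theta$ with $e^{4\theta}=1+\eta/2$. By (3.7), the right-hand side has nonpositive mean. ∎

### 3.2. Proof of the Lower Bound in Theorem 1

Choose $\kappa<1$ with $\kappa^2>\delta$, and take $\varepsilon,\theta$ from Lemma 3. Put

$$T=\lfloor e^{K_1Nw}\rfloor,\qquad\rho=\tau(\delta L)\wedge S\wedge T,\qquad V_*=e^{-\theta(\kappa^2L-1)/A}$$

If $d(t)>\kappa^2L$, then $V(t)$ and $V(t+1)$ are both at most $V_*$. Together with (3.3), this shows that the increments of $V$ before time $\rho$ have conditional mean at most $V_*$. Hence

$$\mathbb E_0\big(V(\rho);\,d(0)>N/3\big)\le(T+1)V_*$$

If $\rho=\tau(\delta L)$, then $V(\rho)\ge e^{-\theta(\delta L+A)/A}$. Markov's inequality now gives

$$\mathbb P_0\big(\tau(\delta L)\le T\big)\le\mathbb P_0\big(d(0)\le N/3\big)+\mathbb P_0(S\le T)+(T+1)\,e^{2\theta-\theta(\kappa^2-\delta)L/A}\tag{3.8}$$

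For $K_1$ small enough, each of the three terms is at most $e^{-K_1Nw}$. This follows from the Chernoff bound, Lemma 2, and the identity $L/A=2Nw/\kappa$, respectively. By (1.5), $\mathbb P(\tau(\delta L)\le T)\to0$. ∎

### 3.3. Proof of the Lower Bound in Theorem 2(i)

Let $U(t)$ be the number of indices in $I(0)$ that are not drawn in the first $t$ steps.

**Lemma 4.** If $1\le m=o(N)$ and $0<\eta<1$, then

$$\lim_{N\to\infty}\mathbb P\big(\tau(m)>(1-\eta)N\log(N/m)\big)=1\tag{3.9}$$

*Proof.* Put $t=\lfloor(1-\eta)N\log(N/m)\rfloor$. We have $d(s)\ge U(t)$ for all $s\le t$. Condition on an initial state with $d(0)>N/3$. Then $U(t)$ has mean

$$\mu=d(0)(1-1/N)^t\ge\tfrac13m(N/m)^{\eta/2}$$

so that $\mu/m\to\infty$. The events that different indices are missed are negatively correlated, because $1-2/N\le(1-1/N)^2$. The variance of $U(t)$ is therefore at most $\mu$. By Chebyshev's inequality, $U(t)\le m$ has probability at most $4/\mu\to0$. ∎

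## 4. PROOF OF UPPER BOUNDS

### 4.1. Static Estimate for $H$

Let $g(\sigma)$ be the fraction of the neighbors of $\sigma$ that are black, and put $\alpha=(\log N)^{-1/2}$.

**Lemma 5.** With probability tending to one,

$$g(\sigma)\le\alpha\quad\text{and}\quad\frac1N\sum_{i=1}^Ng(\sigma^i)\le(1+\alpha)w\qquad\text{for all }\sigma\in\Sigma\tag{4.1}$$

*Proof.* Fix $\sigma$. The first inequality fails with probability at most $2^Nw^{\alpha N}=2^Ne^{-\gamma N\sqrt{\log N}}$. The average in the second is at most $(N+2X)/N^2$, where $X$ counts the black sites at distance $2$ from $\sigma$. Since $1/N\le\alpha w/2$, failure requires $X>(1+\alpha/2)\binom N2w$. This has probability at most $2\exp[-\alpha^2\binom N2w/12]$. Both bounds are $o(2^{-N})$, so we may sum over $\sigma$. ∎

For the rest of the paper, fix a medium satisfying (4.1). In the mean-field model put $g\equiv w$, which also satisfies (4.1). In either model, $g(\sigma)$ is the probability that a component at $\sigma$ gets a black target, and the positions and colors form a Markov chain. We write $\mathbb P_x$ for its law from the state $x$, and $E_t$ for conditional expectation given its history up to time $t$. All estimates below are uniform in $x$ and in the medium.

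### 4.2. Drift Inequalities

Let $h(t)$ be the sum of $g$ over the components that are white at time $t$.

**Lemma 6.** For all $t\ge0$,

$$E_t\,d(t+1)\le(1-1/N)\,d(t)+\tfrac12[n(t)+h(t)]\tag{4.2}$$

$$E_t\,n(t+1)\le[1-(1-\alpha)v]\,n(t)+h(t)\tag{4.3}$$

$$E_t\,h(t+1)\le\tfrac12h(t)+(1+\alpha)w\tag{4.4}$$

*Proof.* Before the step, the components differ at $i(t)$ with probability $d(t)/N$. Afterward they differ there with probability $E_t|q-q'|$, where $q,q'$ are their thresholds in (1.3). Now $|q-\frac12|\le\frac12$, and $q=\frac12$ if the component and its target are both white. The same holds for $q'$, and the triangle inequality gives (4.2).

A white component turns black with probability at most $g$. A black component turns white with probability $(1-g)v\ge(1-\alpha)v$. This gives (4.3).

By (1.4), a white component stays in place with probability at most $1/2$. Any component moves to a given neighbor and is white there with probability at most $1/(2N)$. The second inequality in (4.1) now gives (4.4). ∎

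Since $h(0)\le2\alpha$, summing (4.4) and (4.3) over time yields

$$\sum_{s<t}\mathbb E_xh(s)\le4\alpha+3wt,\qquad\sum_{s<t}\mathbb E_xn(s)\le\frac{3+3wt}{(1-\alpha)v}\tag{4.5}$$

Suppose now that $\beta<\gamma$, and define

$$Z(t)=d(t)+a\,n(t)+b\,h(t),\qquad a=\frac1{2(1-\alpha)v},\qquad b=2a+1$$

Add (4.2)–(4.4) with weights $1,a,b$. The terms in $n(t)$ and $h(t)$ cancel from the drift, leaving

$$E_tZ(t+1)-Z(t)\le-d(t)/N+(1+\alpha)bw$$

Since $0\le Z(t)-d(t)\le2a+2b$, it follows that

$$E_tZ(t+1)-M\le(1-1/N)\,[Z(t)-M]\tag{4.6}$$

where $M=(1+\alpha)bNw+2a+2b$. Because $b\sim1/v=o(N)$ and $Nw\to\infty$, we have $M\sim L$ and $Z(0)\le2N$.

### 4.3. Completion of the Proof of Theorem 2

(i) On $\{\tau(m)>t\}$ we have $Z(t+1)-M\ge m-1-M>0$. By (4.6), the expectation $\mathbb E_x(Z(t)-M;\,\tau(m)>t)$ is therefore multiplied by at most $1-1/N$ at each step. Consequently,

$$\mathbb P_x\big(\tau(m)>t\big)\le\frac{2Ne^{-t/N}}{m-M}=O\Big(\frac Nm\,e^{-t/N}\Big)\tag{4.7}$$

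For every $\eta>0$ this tends to zero at $t=\lceil(1+\eta)N\log(N/m)\rceil$. Together with Lemmas 4 and 5, this proves (i).

(ii) Let $J'$ be the number of nonwhite steps before time $\tau(m)$. A white step either leaves $(c(t),d(t))$ unchanged or lowers $d(t)$ by one. Hence

$$\big|J-[d(0)-d(\tau(m))]\big|\le2J'$$

Step $s$ is nonwhite with probability at most $\mathbb E_x[n(s)+h(s)]$. By (4.5), the mean number of nonwhite steps before time $2N\log N$ is $O((Nw/v)\log N)=o(N)$. Together with (i), this gives $J'/N\to0$ in probability. Finally, $d(0)/N\to1/2$ in probability and $d(\tau(m))\le m=o(N)$. ∎

### 4.4. Proof of the Upper Bound in Theorem 1

We return to arbitrary $\beta>0$. It suffices to find a constant $C$ such that

$$\mathbb P_x\big(\tau(\delta L)\le2N^2\big)\ge e^{-CNw}\qquad\text{for all }x\tag{4.8}$$

Indeed, the Markov property then gives $\mathbb P_x(\tau(\delta L)>2N^2j)\le\exp(-je^{-CNw})$ for all $j\ge1$. In view of Lemma 5, any $K_2>C$ will do. The proof of (4.8) has three steps.

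1. With probability at least $1/2$ we have $d(N^2)\le4L$. For $\beta\ge\gamma$ this is automatic, since $L\ge N/4$. For $\beta<\gamma$ it follows from Markov's inequality, since (4.6) gives $\mathbb E_xd(N^2)\le M+2Ne^{-N}\le2L$.

From any state, both targets are white with probability at least $1-2\alpha\ge1/2$. In that case white components stay white, and a given black component turns white with probability $v$. Applying this twice, we find that with probability at least $v^2/8$ the state at time $N^2+2$ has $n=0$ and $d\le5L$.

2. Start from any state with $n=0$, and put $j=\lceil1/(8w)\rceil$. At the first nonwhite step, a white component has a black target. By (4.5), this happens within the first $j$ steps with probability at most $4\alpha+3wj\le1/2$. White steps preserve $n=0$, so the estimate can be repeated. For every $k$, the first $k$ steps are therefore all white with probability at least

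$$2^{-\lceil k/j\rceil}\ge2^{-8kw-1}\tag{4.9}$$

3. Start from a state $x$ with $n=0$ and $d\le5L$, and take $k=\lceil5N/\delta\rceil$. If the first $k$ steps are white, then $d(k)=U(k)$ by property (b) of Section 1.2. A union bound over the subsets of $I(0)$ with more than $\delta L$ elements gives

$$\mathbb P_x\big(U(k)>\delta L\big)\le2^{5L}e^{-k\delta L/N}\le e^{-L}\tag{4.10}$$

Since $L/(Nw)=1/(v+3w)\to\infty$, the bound (4.10) is at most half of the bound (4.9). Subtracting, we get $\mathbb P_x(d(k)\le\delta L)\ge2^{-8kw-2}$.

Steps 1 and 3 together take time $N^2+2+k\le2N^2$, and they succeed with probability at least $v^22^{-8kw-5}$. Since $kw=O(Nw)$ and $\log(1/v)=o(Nw)$, this proves (4.8). ∎
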